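# How Much Skew Can a Pooled Volatility Smile Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of state-price densities (SPDs) pool option prices across dates. We show that no-arbitrage restricts the pooled smile in a way that it does not restrict the smile of any single date. Take any positive martingale price with a finite variance swap rate, with or without jumps. Its squared at-the-money skew, integrated over maturities and averaged over dates, is bounded in terms of two numbers: the mean log ratio of the variance swap rate to spot variance, and the entropy of the pricing kernel. The constant depends only on a bound for total variance. Moreover, the skew is square-integrable in maturity at almost every date with positive spot variance. Conversely, every nonincreasing square-integrable term structure is exceeded, at short maturities, by the pooled skew of a stationary market with bounded volatility. The bound extends to digital option prices, but not to the SPD itself in total variation.

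---

The option prices of one date determine that date's SPDs (Breeden and Litzenberger (1978)), and no-arbitrage says little about the result. Any family of distributions that increases in convex order is generated by some martingale (Kellerer (1972)).

Estimated SPDs, however, often belong to no single date. Aït-Sahalia and Lo (1998) run a kernel regression on a full year of S&P 500 implied volatilities. In its most parsimonious version the regressors are moneyness and maturity, so volatility and all other omitted state variables are averaged out. The outcome is a *pooled* smile, an average of the smiles that one market displays on successive dates. They find that its skew persists across maturities, and suggest long memory in volatility as an explanation.

In this paper we ask whether every arbitrage-free surface can be such an average. The answer is no. On a single date, the at-the-money skew at maturity $\tau$ is at most $\sqrt{\pi/(2\tau)}$ in absolute value, and this order can hold at all short maturities at once (Pigato (2019)). A pooled smile must instead divide a finite budget among its maturities. In a stationary market its skew $\bar s$ satisfies

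$$\int_0^T\Big(1-\frac{\tau}{T}\Big)\,\bar s(\tau)^2\,d\tau\;\le\;C\,(\Lambda+2H). \tag{1}$$

Here $\Lambda$ is the mean log ratio of the variance swap rate to spot variance, $H$ is the entropy of the pricing kernel, and $C$ depends only on a bound for total variance over the horizon $T$.

This result is informative in three respects. First, it requires no Markov structure, no mixing, no continuity of prices, and no regularity of volatility. Its time-averaged form does not require stationarity either.

Second, it identifies the critical term structure. Among stationary markets with finite variance swap rate, $\Lambda$ and $H$, a pooled skew at least as large as $\tau^{-1/2}(\ln 1/\tau)^{-p}$ near zero is possible if and only if $p>1/2$. Bayer, Harang, and Pigato (2021) observe that the extreme order $\tau^{-1/2}$ has not been obtained in any time-consistent model whose volatility is a proper process. We show that, where spot variance is positive, it can occur only on a null set of dates.

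Third, for continuous prices the argument bounds the skew at each maturity by the fluctuations of realized variance under the actual probability measure.

Section I states the bound and compares it with earlier work. Section II examines its accuracy, and Section III concludes. The proofs are in the Appendix.

## I A Bound on the Pooled Smile

### A SPDs, Digital Options, and the Skew

Fix a horizon $T$ and a filtration $(\mathcal F_t)$ satisfying the usual conditions. Interest rates and dividend yields are deterministic, so one futures price $F$ describes returns at every maturity. We assume that $F$ is a strictly positive, right-continuous martingale under a pricing measure $Q$, and that options are priced by conditional expectation. Write $X=\ln F$.

The actual measure $P$ is absolutely continuous with respect to $Q$, with density process $L$. Option prices involve only conditional probabilities, so we normalize $L_0=1$. The *spot variance* $v_t$ is the Lebesgue derivative of the continuous part $[X]^c$ of the quadratic variation. Define

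$$V=\bar\sigma^2T=-2E^Q[X_T-X_0],\qquad H=E^P[\ln L_T],\qquad \Lambda=\frac1T\int_0^TE^P\Big[\ln\frac{\bar\sigma^2}{v_t}\Big]dt .$$

Thus $\bar\sigma^2$ is the variance swap rate read from the log contract. **We assume throughout that $0<V<\infty$.** If $H<\infty$, then $\Lambda\in[-H,\infty]$ (see Appendix III). The letter $C$ denotes constants that depend only on an upper bound for $V$.

The date-$t$ SPD has distribution function

$$G_{t,\tau}(k)=Q(X_{t+\tau}-X_t\le k\mid\mathcal F_t),$$

which is the forward price of a digital put. We use jointly measurable versions. Its Black-Scholes counterpart with total variance $w$ is $\Phi_w(k)=\Phi((k+w/2)/\sqrt w)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The error of the best Black-Scholes fit to digital prices is

$$D(t,\tau)=\inf_{0<w\le4V}\ \sup_k\,|G_{t,\tau}(k)-\Phi_w(k)| .$$

The *skew* $s(t,\tau)$ is the right derivative of implied volatility in log-moneyness $k$ at $k=0$. We set it to zero if the SPD is a point mass.

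Let $c=\int_{-\infty}^0G_{t,\tau}(k)e^kdk=2\Phi(\Sigma/2)-1$ be the normalized at-the-money put price, so that $\Sigma$ is total implied volatility. Differentiating the Black-Scholes formula gives

$$\sqrt\tau\,s(t,\tau)=\frac{G_{t,\tau}(0)-(1+c)/2}{\phi(\Sigma/2)}. \tag{2}$$

It follows that

$$\sqrt\tau\,|s(t,\tau)|\le\min\Big\{\sqrt{\pi/2},\ \frac{4D(t,\tau)}{\Phi(-\sqrt V)}\Big\}. \tag{3}$$

To see this, note that $c\le G_{t,\tau}(0)\le1$. The numerator of (2) is therefore at most $(1-c)/2=\Phi(-\Sigma/2)\le\sqrt{\pi/2}\,\phi(\Sigma/2)$ in absolute value. This gives the first bound, and also the second when $D>\Phi(-\sqrt V)$. The numerator vanishes for every $\Phi_w$, so it is also at most $3D/2$. When $D\le\Phi(-\sqrt V)$ we have $(1-c)/2\ge\Phi(-\sqrt V)/2$, and the second bound follows.

### B The Main Inequality

**Theorem 1.** *If $H<\infty$, then*

$$\frac1T\,E^P\int_0^T\!\!\int_0^{T-t}\Big[s(t,\tau)^2+\frac{D(t,\tau)^2}{\tau}\Big]d\tau\,dt\;\le\;C\,(\Lambda+2H). \tag{4}$$

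Both sides vanish in the Black-Scholes model with $P=Q$. For a continuous price with absolutely continuous quadratic variation and $P=Q$, $\Lambda$ is the log ratio of the arithmetic to the geometric mean of spot variance. Jumps raise $\Lambda$, because they contribute to $\bar\sigma^2$ but not to $v$.

Call a market *stationary* if the $P$-distribution of $(v_t,G_{t,\cdot})$ does not depend on $t$. Its *pooled skew* is $\bar s(\tau)=E^P[s(t,\tau)]$. Inequality (1) then follows from (4) by Jensen's inequality.

A date-by-date statement holds with no condition on $\Lambda$ or $H$.

**Theorem 2.** *Almost surely, for Lebesgue-almost every $t\in(0,T)$ with $v_t>0$,*

$$\int_0^{T-t}s(t,\tau)^2\,d\tau<\infty\qquad\text{and}\qquad\int_0^{t}s(t-\tau,\tau)^2\,d\tau<\infty .$$

The first integral fixes the trading date and the second fixes the expiration date.

The intuition is as follows. Suppose a trader prices a $\tau$-period option at the variance realized over the preceding $\tau$ periods. As expiration approaches she revises this forecast each time the remaining life halves. We show that her initial pricing error is controlled by the relative errors of these forecasts. Each forecast error measures how unevenly variance is split between two adjacent windows. Over all dates and window lengths, the squares of these imbalances add up to at most a multiple of a log ratio of arithmetic to geometric means.

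### C Skew and Realized Variance, Maturity by Maturity

Suppose now that $F$ is continuous. Let $RV_-$ and $RV_+$ be the increments of $[X]$ over $[t-r,t]$ and $[t,t+r]$. With the convention $0/0=1$, put

$$m(r)=\frac1T\int_r^{T-r}E^P\Big[\Big(\frac{RV_+-RV_-}{RV_++RV_-}\Big)^2\Big]dt .$$

Here and below, $\theta=11/12$.

**Proposition 1.** *If $F$ is continuous, then for $\tau<T/2$,*

$$\frac\tau T\int_\tau^{T-\tau}E^P[s(t,\tau)^2]\,dt\le C\Big[\sum_{j\ge0}\theta^j\,m(2^{-j}\tau)+\frac\tau T\Big(H+\frac{E^P[X]_T}{V}\Big)\Big].$$

Assume that $H$ and $E^P[X]_T$ are finite, and let $0\le\gamma<1/2$. If the root-mean-square skew is at least of order $\tau^{\gamma-1/2}$, then $m(r)$ cannot be $o(r^{2\gamma})$. A rough skew thus forces rough realized variance in the time series.

### D Comparisons with Other Approaches

#### D.1 Bounds and Expansions for the Skew

The model-free bound $O(\tau^{-1/2})$ is classical; see Lee (2005) and Fukasawa (2012). Gerhold et al. (2015) obtain sharper short-maturity information from a central limit theorem, for models with continuous coefficients.

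The closest work is Fukasawa (2021, 2026a), which links power-law skews to the roughness of volatility. The later paper assumes a continuous price and positive Hölder-continuous volatility. It shows that, at almost every expiration date, near-the-money smiles flatten at any rate below the Hölder exponent. Our results need no such regularity, and Theorems 1 and 2 allow jumps.

Bayer, Harang, and Pigato (2021) obtain skews of order $\tau^{-1/2}(\ln1/\tau)^{-p}$ for $p>1$, to first order in the volatility of volatility. Theorem 3 below gives the exact range of $p$ without an expansion.

#### D.2 Rates in the Central Limit Theorem

For independent increments, Kolmogorov distances to suitable normal laws are integrable against $d\tau/\tau$ at long horizons (Friedman, Katz, and Koopmans (1966); Bang, González Cázares, and Mijatović (2021)).

For martingales, Heyde and Brown (1970) bound the Kolmogorov distance by the *fifth* root of the mean squared error in the quadratic variation, plus a term for large increments. Mourrat (2013) shows that this exponent cannot be improved. That is too weak for (4). Lemma 1 obtains a *square* root by also using forecast errors at shorter horizons.

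The telescoping argument in Lemma 2(a) is borrowed from the theory of $A_\infty$ weights (Fefferman, Kenig, and Pipher (1991); Buckley (1993)).

## II Accuracy of the Bound

### A Attainable Term Structures

**Theorem 3.** *Let $g$ be nonnegative and nonincreasing on $(0,1)$. The following are equivalent.*

1. *$\int_0^1g(\tau)^2d\tau<\infty$.*
2. *Some stationary market with finite $V$, $\Lambda$ and $H$ has $|\bar s(\tau)|\ge g(\tau)$ for all small $\tau$.*
3. *Some stationary market with $P=Q$, a continuous price, and $1\le v_t\le3$ has $\bar s(\tau)\le-g(\tau)$ for all small $\tau$.*

Thus jumps, unbounded volatility and risk premia add nothing to the attainable monotone envelopes, as long as $V$, $\Lambda$ and $H$ remain finite. In particular, the arbitrage-free surface of Pigato (2019) is not the pooled surface of any such market.

### B The Role of Spot Variance

The linear dependence on $\Lambda$ in (4) cannot be improved for large $\Lambda$. Take $T=1$, $P=Q$, and

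$$F_t=2^{-N_t}\exp\big(\sigma W_t+(1-\sigma^2)t/2\big),$$

where $W$ is a Brownian motion and $N$ is an independent unit-rate Poisson process. As $\sigma\to0$, $V$ stays bounded and $\Lambda=\ln(1/\sigma^2)+O(1)$.

For $16\sigma^2\le\tau\le1/8$ we have $G_{t,\tau}(0)\le\tau+\Phi(-3/2)<1/4$. By (2), $\tau s^2\ge1/4$ on this range, so the left side of (4) is of order $\Lambda$. The case $\sigma=0$ shows that the condition $v_t>0$ cannot be dropped from Theorem 2.

### C The Constant to First Order

Our proof does not yield a useful numerical value for $C$. Near the Black-Scholes model, however, the best constant for the pooled skew can be computed.

Let $P=Q$ and $dF/F=\sigma\sqrt{1+\zeta h_t}\,dW$. Here $h$ is bounded, adapted, of mean zero, and jointly stationary with the increments of the two-sided Brownian motion $W$.

**Proposition 2.** *As $\zeta\to0$, the mean implied volatility is $\sigma+\zeta\sigma_1(k,\tau)+o(\zeta)$. Let $s_1(\tau)$ be the slope of $\sigma_1$ at the Black-Scholes median $k=-\sigma^2\tau/2$. Then*

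$$\int_0^\infty s_1(\tau)^2\,d\tau\le\pi\big(\ln2-\tfrac12\big)\operatorname{Var}(h_0),$$

*and the constant $\pi(\ln 2-\frac12)\approx0.607$ is best possible.*

For a rough sense of magnitudes, Table IV of Aït-Sahalia and Lo (1998) shows a skew of about $-0.30$ at four months. If shorter maturities are at least as steep, the integrated squared skew is at least $0.03$. Ignoring jumps, risk premia and higher-order terms, this requires a standard deviation of log spot volatility of at least $0.11$.

### D The Curse of Differentiation

Theorem 1 controls the first derivative of option prices in the strike. Aït-Sahalia and Lo (1998) stress that each further derivative is harder to estimate. Here the second derivative escapes control altogether. Let $D_{TV}(t,\tau)$ be the total variation distance from the date-$t$ SPD to the family of all Black-Scholes SPDs.

**Proposition 3.** *There is a time-homogeneous diffusion $F$, with continuous local variance in $[2/3,2]$, such that $\int_0^1D_{TV}(t,\tau)^p\,d\tau/\tau=\infty$ at every date and for every $p<\infty$.*

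## III Conclusion

Pooling option prices over time exposes a restriction that no single cross section reveals. When $V$, $\Lambda$ and $H$ are finite, the pooled skew of a stationary market is square-integrable in maturity, and this condition characterizes its monotone envelopes at the short end.

We have not described the set of all pooled surfaces, nor found the best constant in (4). Proposition 3 also leaves open whether the pooled density, unlike the density of each date, obeys a bound in total variation.

## Appendix

### I A Multiscale Normal Approximation

Let $M$ be a continuous $Q$-local martingale for a filtration $(\mathcal G_t)$. Put $A=\langle M\rangle$ and $Y=M-A/2$. Fix dates $t_0\le t_1\le\dots\le t^*$ and a $\mathcal G_{t_0}$-measurable variable $a_0\ge0$. Define

$$a_j=A_{t_j}-A_{t_{j-1}}\ \ (j\ge1),\qquad R_j=A_{t^*}-A_{t_j},\qquad\varepsilon_j=\frac{|a_j-R_j|}{a_j+R_j},$$

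with $0/0=1$.

**Lemma 1.** *On $\{0<a_0\le4V\}$,*

$$\sup_k\big|Q(Y_{t^*}-Y_{t_0}\le k\mid\mathcal G_{t_0})-\Phi_{a_0}(k)\big|^2\le C\,E^Q\Big[\sum_{j\ge0}\theta^j\varepsilon_j^2\,\Big|\,\mathcal G_{t_0}\Big].$$

*Proof.* All probabilities are conditional on $\mathcal G_{t_0}$. By the Dambis-Dubins-Schwarz theorem and scaling, we may take $a_0=1$ and replace $Y$ by $Z(u)=B_u-\mu u$. Here $B$ is a Brownian motion and $0\le\mu\le\sqrt V$. The times $S_j=a_1+\dots+a_j$ and $S=R_0$ are stopping times.

It suffices to bound the Kolmogorov distance between $Z(S)$ and $Z(1)$ by $C\eta$, for any $\eta\in(0,1)$ with $\eta^2\ge E\sum\theta^j\varepsilon_j^2$. Let $J$ be the least integer with $\theta^J\le\eta$.

*Step 1: Forecasts.* At time $S_j$, forecast $S$ by $\hat S_j=S_j+a_j$. Put

$$\rho_j=|2a_{j+1}-a_j|/a_j,\qquad E_j=\{\rho_i\le1/2\text{ for all }i<j\},\qquad\ell_j^2=(3/4)^j .$$

On $E_j$ we have $0<a_j\le\ell_j^2$. Since $R_j=a_{j+1}+R_{j+1}$,

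$$|2a_{j+1}-a_j|\le\varepsilon_{j+1}R_j+\varepsilon_j(a_j+R_j).$$

If $\varepsilon_j\le1/2$, then $R_j\le3a_j$. Hence $\min(\rho_j,1)\le4(\varepsilon_j+\varepsilon_{j+1})$ in all cases, and

$$e_j:=\|\min(\rho_j,1)1_{E_j}\|_2\le9\theta^{-j/2}\eta,\qquad Q(E_j\setminus E_{j+1})\le4e_j^2. \tag{A1}$$

*Step 2: One revision.* Let $p_j(x)=Q(Z(\hat S_j)\le x,\,E_j)$ and $K_j=\sup_x|p_j(x)-p_0(x)|$. Note that $p_0(x)=\Phi(x+\mu)$. Every interval $I$ therefore satisfies $Q(Z(\hat S_j)\in I,\,E_j)\le|I|+2K_j$.

The event $E_{j+1}$ is known at time $S_{j+1}$. So are the delays

$$u=\hat S_{j+1}-S_{j+1}=a_{j+1},\qquad u'=\hat S_j-S_{j+1}=a_j-a_{j+1}.$$

On $E_{j+1}$ both lie in $[a_j/4,3a_j/4]$, and they differ by $\rho_ja_j$. The strong Markov property at $S_{j+1}$ has two consequences on this event.

First, $|Z(\hat S_j)-Z(S_{j+1})|\le(2+\mu)\ell_j$ with conditional probability at least $3/4$. Hence $Q(Z(S_{j+1})\in I,\,E_{j+1})\le C(\ell_j+K_j)$ whenever $|I|=\ell_j$. Write $z=x-Z(S_{j+1})$. Summing over translates of $I$ gives

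$$E\big[1_{E_{j+1}}e^{-z^2/\ell_j^2}\big]\le C(\ell_j+K_j).$$

Second, the conditional probabilities of $\{Z(\hat S_{j+1})\le x\}$ and $\{Z(\hat S_j)\le x\}$ differ by

$$\Big|\Phi\Big(\frac{z+\mu u}{\sqrt u}\Big)-\Phi\Big(\frac{z+\mu u'}{\sqrt{u'}}\Big)\Big|\le C\rho_je^{-z^2/(2\ell_j^2)} .$$

Indeed, with $y=z/\sqrt{a_j}$, the derivative in $u$ is at most $Ca_j^{-1}(1+|y|)e^{-2y^2/3+\mu|y|}\le Ca_j^{-1}e^{-y^2/2}$ in absolute value.

The Cauchy-Schwarz inequality and (A1) now give

$$K_{j+1}\le K_j+Ce_j(\ell_j+K_j)^{1/2}+4e_j^2 .$$

*Step 3: Summation.* Since $\theta^2>3/4$, we have $\sum_je_j\ell_j^{1/2}\le C\eta$. Since $\theta^{-J}\le C/\eta$, we also have $\sum_{j<J}e_j\le C\sqrt\eta$ and $\sum_{j<J}e_j^2\le C\eta$. Thus $K=\max_{j\le J}K_j$ satisfies $K\le C\eta+C\sqrt{K\eta}$, and so $K\le C\eta$.

The event $E_J\cap\{\varepsilon_J\le1/2\}$ has probability at least $1-C\eta$. On it, $S$ and $\hat S_J$ both lie in $[S_J,S_J+3\ell_J^2]$. Since $\theta^3>3/4$, we have $\ell_J^2\le\eta^3$. By Doob's inequality, $Z$ moves by more than $\eta$ on this interval with probability at most $C\eta$. Hence $|Z(S)-Z(\hat S_J)|\le2\eta$ outside an event of probability $C\eta$. As $p_0$ is Lipschitz and $K_J\le C\eta$, the lemma follows. ∎

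### II Imbalances of a Measure

Let $\alpha$ be a locally finite measure on the line with period $2T$. Write $\langle\cdot\rangle$ for an average in $t$ over one period. For $\delta>0$, let $\alpha^\delta=\alpha+\delta\,dt$. Define

$$\varepsilon_\alpha(t,r)=\frac{|\alpha[t-r,t)-\alpha[t,t+r)|}{\alpha[t-r,t+r)},\qquad\ell(r)=\Big\langle\ln\frac{\alpha^\delta[t,t+r)}{r}\Big\rangle,$$

with $0/0=1$. Let $\ell_\infty$ be the log of the mean density of $\alpha^\delta$. Given $(t,\tau)$, put $\tau_j=2^{-j}\tau$ and $t_j=t+\tau-\tau_j$. Let $\beta=19/20$.

**Lemma 2.** *(a) For every $r>0$,*

$$\int_r^\infty\langle\varepsilon_{\alpha^\delta}(t,u)^2\rangle\frac{du}u\le2\int_r^{2r}\big(\ell_\infty-\ell(u)\big)\frac{du}u .$$

*(b) If $\alpha[t-\tau,t)\ge\delta\tau/2$, then*

$$\sum_j\theta^j\varepsilon_\alpha(t_j,\tau_j)^2\le C\sum_j\beta^j\varepsilon_{\alpha^\delta}(t_j,\tau_j)^2 .$$

*Proof.* (a) For $a,b>0$ and $\varepsilon=|a-b|/(a+b)$,

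$$\ln\tfrac{a+b}2-\tfrac12\ln a-\tfrac12\ln b=-\tfrac12\ln(1-\varepsilon^2)\ge\varepsilon^2/2 .$$

Hence $\langle\varepsilon_{\alpha^\delta}(t,u)^2\rangle\le2(\ell(2u)-\ell(u))$. Integrate, and use $\ell\le\ell_\infty$, which is Jensen's inequality.

(b) Write $\varepsilon_j=\varepsilon_\alpha(t_j,\tau_j)$ and $m_j=\alpha[t_j-\tau_j,t_j+\tau_j)$. Each window is the right half of the previous one, so $m_{j+1}\ge(1-\varepsilon_j)m_j/2$. Let $N\le\infty$ be the first index with $\varepsilon_N>0.01$. For $j\le N$ we have $m_j/\tau_j\ge0.99^j\delta/2$, and therefore

$$\varepsilon_j=(1+2\delta\tau_j/m_j)\,\varepsilon_{\alpha^\delta}(t_j,\tau_j)\le5\,(0.99)^{-j}\,\varepsilon_{\alpha^\delta}(t_j,\tau_j).$$

Since $\theta/0.99^2<\beta$, this handles the terms with $j\le N$. The remaining terms sum to at most $11\theta^N\le C\theta^N\varepsilon_N^2$. ∎

### III Proofs of Theorems 1 and 2 and Proposition 1

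**Removing the jumps.** Divide $[0,T]$ into $2^n$ equal periods, and let $\lceil t\rceil$ be the first grid date not before $t$. Adjoin uniform variables $U_1,U_2,\dots$, independent of each other and of the market under both $P$ and $Q$.

**Lemma 3.** *There is a continuous $Q$-martingale $M^n$, for a filtration $(\mathcal G^n_t)$, such that $A^n=\langle M^n\rangle$ has the following properties.*

1. *At the $i$th grid date $t$, $\mathcal G^n_t=\mathcal F_t\vee\sigma(U_1,\dots,U_i)$ and $X_t-X_0=M^n_t-A^n_t/2$.*
2. *$E^QA^n_T=V$.*
3. *For $s<t$, the negative part of $A^n_{\lceil t\rceil}-A^n_{\lceil s\rceil}-([X]^c_t-[X]^c_s)$ tends to zero in probability.*

*Proof.* Let $r_i$ be the $i$th log return, and let $\nu_i$ be its conditional law at the start of its period. Then $\int e^xd\nu_i=1$. We use Skorokhod's embedding (Kallenberg (2002, Chapter 14)), which writes any centered law, measurably, as a mixture of centered two-point laws. Applied to the martingale $e^{Z}-1$, where $Z(u)=B_u-u/2$, it gives two random barriers, independent of $B$, such that $Z$ has law $\nu_i$ on exit. By Wald's identity the mean exit time is $-2\int x\,d\nu_i$.

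Use $U_i$ to draw the barriers and the stopped path from their conditional law given that the exit value is $r_i$. Conditionally on the past, this is a stopped copy of $Z$. Reveal nothing in the first half of the period. In the second half, reveal the barriers and run the path on a deterministic clock that maps this half onto $[0,\infty)$. At the end of the period, reveal $U_i$ and the remaining market information. Concatenating the stopped paths of $B$ gives $M^n$, with properties 1 and 2.

For property 3, let $\chi(x)=2q^2(1-\cos(x/q))$ with $q>0$. Then $|\chi'|\le2q$ and $\chi''\le2$. Apply Itô's formula in each period between $\lceil s\rceil$ and $\lceil t\rceil$ to obtain

$$\sum\chi(r_i)\le(1+q)\big(A^n_{\lceil t\rceil}-A^n_{\lceil s\rceil}\big)+N_n,\qquad E^QN_n^2\le4q^2V.$$

The function $\chi$ is continuous, with $\chi(x)\sim x^2$ at zero. For any semimartingale, the partial sums of $\chi(r_i)$ therefore converge in probability, in the Skorokhod topology, to $[X]^c+\sum\chi(\Delta X)$ (Jacod and Protter (2012, Theorem 3.3.1)). As $\chi\ge0$, the left side above is at least $[X]^c_t-[X]^c_s-o_Q(1)$. Now let $q\to0$. ∎

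By Fatou's lemma, $E^Q[X]^c_T\le V$. We also use the Donsker-Varadhan inequality, in the form

$$E^P\ln y\le H\quad\text{whenever }y\ge0\text{ and }E^Qy\le1. \tag{A2}$$

For $0<\delta\le\bar\sigma^2$, let

$$\lambda_\delta=\frac1T\int_0^T\ln\frac{\bar\sigma^2+\delta}{v_t+\delta}\,dt,\qquad\Lambda_\delta=E^P\lambda_\delta .$$

Jensen's inequality and (A2) give $\Lambda_\delta\ge-H$. By monotone convergence, $\Lambda_\delta\to\Lambda$ as $\delta\to0$.

**Changing the measure.** Let $s\le u$ be grid dates, and let $\xi\in[0,20]$ be $\mathcal G^n_u$-measurable. Write $l=L_u/L_s$ and $H(t)=E^P\ln L_t$. We have $1\le2l+2(\sqrt l-1)^2$, and $E^Q[(\sqrt l-1)^2\mid\mathcal G^n_s]\le E^Q[l\ln l\mid\mathcal G^n_s]$. Hence

$$E^P\big[E^Q[\xi\mid\mathcal G^n_s]\big]\le2E^P\xi+40\big(H(u)-H(s)\big). \tag{A3}$$

Since $H(\cdot)$ is nondecreasing,

$$\int_0^{T-\tau}\big(H(\lceil t+\tau\rceil)-H(\lceil t\rceil)\big)dt\le\tau H. \tag{A4}$$

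**The main estimate.** Define two random measures $\alpha_n$ and $\alpha$ of period $2T$. Both have density $\bar\sigma^2$ on $[-T,0)$. On $[0,T)$, let $\alpha_n[s,t)=A^n_{\lceil t\rceil}-A^n_{\lceil s\rceil}$, and let $\alpha$ have density $v_t$. Put

$$x_n=\frac{\alpha_n[-T,T)}{2V},\qquad y_n=\frac{\bar\sigma^2x_n+\delta}{\bar\sigma^2+\delta},\qquad O_\delta(t,\tau)=\{\alpha[t-\tau,t)\ge\delta\tau\}.$$

Both $x_n$ and $y_n$ have $Q$-mean one. We claim that

$$\frac1TE^P\iint1_{O_\delta(t,\tau)}\,D(t,\tau)^2\,\frac{dt\,d\tau}{\tau}\le C(\Lambda_\delta+2H), \tag{A5}$$

where the integral runs over $t\ge0$, $\tau>0$, $t+\tau\le T$. By monotone convergence it suffices to prove this over $\tau\ge\tau_*$, with $C$ independent of $\tau_*>0$.

*Step 1: The bound on the grid.* Let $D_n(t,\tau)$ be the Kolmogorov distance from the SPD of the return over $[\lceil t\rceil,\lceil t+\tau\rceil]$ to the family $\{\Phi_w:\delta\tau/2\le w\le4V\}$. Apply Lemma 1 to $M^n$, with dates $\lceil t_j\rceil$, terminal date $\lceil t+\tau\rceil$, and $a_0=\alpha_n[t-\tau,t)$. Its variables $\varepsilon_j$ equal $\varepsilon_{\alpha_n}(t_j,\tau_j)$. With Lemma 2(b), this gives

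$$D_n^2\le C\,E^Q[\xi_n\mid\mathcal G^n_{\lceil t\rceil}]+1_{\{a_0>4V\}}+1_{\{a_0<\delta\tau/2\}},\qquad\xi_n=\sum_j\beta^j\varepsilon_{\alpha_n^\delta}(t_j,\tau_j)^2\le20 .$$

*Step 2: Passing to the limit.* The dates $\lceil t\rceil$ decrease to $t$, and paths and filtration are right-continuous. By Hunt's lemma (dominated convergence for conditional expectations along monotone $\sigma$-fields), the grid SPDs converge weakly to $G_{t,\tau}$ almost surely. The range of $w$ is compact, so $\liminf_nD_n\ge D$. By Lemma 3, $P(O_\delta\cap\{a_0<\delta\tau/2\})\to0$.

Fatou's lemma, (A3) and (A4) therefore bound the left side of (A5), restricted to $\tau\ge\tau_*$, by

$$CH+C\limsup_nE^P\Big[\sum_j\beta^jI_{n,j}+J_n\Big], \tag{A6}$$

where

$$I_{n,j}=\frac1T\iint_{\tau\ge\tau_*}\varepsilon_{\alpha_n^\delta}(t_j,\tau_j)^2\frac{dt\,d\tau}\tau\le\ln\frac T{\tau_*},\qquad J_n=\frac1T\iint1_{\{a_0>4V\}}\frac{dt\,d\tau}\tau .$$

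*Step 3: The imbalances.* The substitution $(t,\tau)\mapsto(t_j,\tau_j)$ preserves $dt\,d\tau/\tau$. Let $\ell_n$ be the function $\ell$ of Appendix II for $\alpha_n$, and let $r=2^{-j}\tau_*$. Lemma 2(a) gives

$$I_{n,j}\le4\int_r^{2r}\big(\ln(\bar\sigma^2x_n+\delta)-\ell_n(u)\big)\frac{du}u .$$

For each interval $I$ involved, $(\ln\alpha^\delta(I)-\ln\alpha_n^\delta(I))^+$ tends to zero in probability, by Lemma 3. It is dominated by $\ln(1+(V+[X]^c_T)/(\delta r))$, which is $P$-integrable by (A2). So we may replace $\ell_n$ by the function $\ell$ of $\alpha$, with an error that vanishes in $L^1(P)$. By Jensen's inequality, $\ell(u)\ge\ln(\bar\sigma^2+\delta)-\lambda_\delta/2$. Thus

$$E^PI_{n,j}\le(4\ln2)\big(E^P\ln y_n+\Lambda_\delta/2\big)+o(1).$$

Let $\psi(y)=\ln\big((1+y)^2/(4y)\big)\ge0$. Then $\ln y+\psi(y)=2\ln((1+y)/2)$. By (A2),

$$\limsup_n\Big(\frac{E^PI_{n,j}}{4\ln2}+E^P\psi(y_n)\Big)\le2H+\frac{\Lambda_\delta}2. \tag{A7}$$

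*Step 4: Large variance.* If $x_n\le2$, then $a_0\le2Vx_n\le4V$ and $J_n=0$. Otherwise, $\int a_0\,dt\le2Vx_n\tau$, so the dates with $a_0>4V$ have measure at most $\min(T,\tau x_n/2)$. Hence $J_n\le1+\ln(x_n/2)$. In this case $y_n\ge(1+x_n)/2>3/2$. In both cases, therefore, $J_n\le C\psi(y_n)$.

Both terms on the left of (A7) are nonnegative. So (A6) is at most $CH+C(\Lambda_\delta+4H)$. Since $\Lambda_\delta\ge-H$, this proves (A5).

**Proof of Theorem 1.** We may assume $\Lambda<\infty$. Then $v>0$ almost everywhere, $P$-almost surely, and $O_\delta(t,\tau)$ increases to an event of probability one as $\delta\to0$. Let $\delta\to0$ in (A5) and use (3). ∎

**Proof of Theorem 2.** Apply (A5) with $P=Q$ and $\delta=\bar\sigma^2/m$, for $m=1,2,\dots$. The right side is finite, because $\Lambda_\delta\le\ln(1+m)$. By Fubini's theorem, almost surely, for almost every $t$ and all $m$, the function $1_{O_\delta}D^2/\tau$ is integrable in $\tau$ along both $(t,\tau)$ and $(t-\tau,\tau)$.

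If $t$ is a Lebesgue point of $v$ with $v_t>\delta$, then $O_\delta(t,\tau)$ and $O_\delta(t-\tau,\tau)$ hold for all small $\tau$. Since $D\le1$, the result follows from (3). It holds $Q$-almost surely, hence $P$-almost surely. ∎

**Proof of Proposition 1.** Apply Lemma 1 directly to $X$, with the dates $t_j$ and $a_0=[X]_t-[X]_{t-\tau}$. Its bound on $D^2$ holds trivially if $a_0=0$, since then $\varepsilon_0=1$. The dates with $a_0>4V$ have measure at most $\tau[X]_T/(4V)$. Integrate over $t$ and use (3), together with (A3) and (A4), which hold equally without a grid. ∎

### IV Proofs for Section II

In this section constants may depend on the example at hand.

**Proof of Theorem 3.** Statement 3 implies statement 2, which implies statement 1 by inequality (1). Assume statement 1.

Choose $u_m\downarrow0$ in $(0,1)$ so fast that $\kappa=(1+g)\sum_m1_{(0,u_m)}$ is square-integrable. This kernel is nonincreasing, and $\kappa/(1+g)\to\infty$ at zero. With independent Brownian motions $W$ and $W'$, let

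$$Y_t=\int_{-\infty}^t\kappa(t-u)\,dW_u,\qquad v_t=f(Y_t),\qquad\frac{dF_t}{F_t}=\sqrt{v_t}\big(-\rho\,dW_t+\sqrt{1-\rho^2}\,dW_t'\big),$$

where $f=2+\tanh$. Put $\lambda=\rho/\sqrt{1-\rho^2}\in(0,1]$ and $K(\tau)=\int_0^\tau\kappa$. Also put

$$\eta=\frac{K(\tau)}{\sqrt\tau},\qquad I=\frac1{\sqrt\tau}\int_0^\tau\sqrt{v}\,dW,\qquad a=\frac1\tau\int_0^\tau v\,dt\in[1,3].$$

Write $E_0$ for expectation given $\mathcal F_0$. Conditioning on $W$ gives $G_{0,\tau}(0)=E_0\Phi(\lambda I/\sqrt a)+O(\sqrt\tau)$. Also $c$ and $\Sigma$ are $O(\sqrt\tau)$, uniformly in the state.

Write $\sqrt{2\pi}\,(\Phi(\lambda x)-\frac12)=\lambda x+\lambda^3R(x)$. Then $R$ is odd, $|R'|\le x^2/2$, and $|R''|\le|x|$. By (2),

$$\sqrt\tau\,\bar s(\tau)=\lambda E[I/\sqrt a]+\lambda^3E[R(I/\sqrt a)]+O(\sqrt\tau).$$

For the first term we integrate by parts on Wiener space, as in Alòs, León, and Vives (2007). The Malliavin derivative of $a$ is

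$$\mathcal D_ua=\frac1\tau\int_u^\tau f'(Y_t)\kappa(t-u)\,dt\in[0,K(\tau)/\tau].$$

Since $K$ is concave and $Y$ is stationary, there is $c_1>0$ such that

$$E[I/\sqrt a]=-\frac1{2\sqrt\tau}E\Big[a^{-3/2}\int_0^\tau\sqrt{v_u}\,\mathcal D_ua\,du\Big]\le-\frac{E f'(Y_0)}{2(3\tau)^{3/2}}\int_0^\tau K(t)\,dt\le-c_1\eta .$$

For the second term, let $\bar a=E_0a$. The Gaussian Poincaré inequality gives $E_0(a-\bar a)^2\le\eta^2$. By a time change, $I=B_a$ for a Brownian motion $B$ for which $a$ is a stopping time. Since $R$ is odd, $E_0R(B_{\bar a}/\sqrt{\bar a})=0$. On $[1,3]$, the drift of $R(B_u/\sqrt u)$ is bounded by $C(1+|B_u|)^3$. Optional stopping gives

$$|E_0R(I/\sqrt a)|\le C\,E_0\Big[|a-\bar a|\sup_{u\le3}(1+|B_u|)^3\Big]\le C\eta .$$

Neither $c_1$ nor $C$ depends on $\lambda$. Fix $\lambda$ with $C\lambda^2\le c_1/2$. Since $\eta\ge\sqrt\tau\,\kappa(\tau)$, we obtain $\bar s(\tau)\le-c_1\lambda\kappa(\tau)/2+C$. This is below $-g(\tau)$ for small $\tau$. ∎

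**Proof of Proposition 2.** Apply Itô's formula to the Black-Scholes price with volatility $\sigma$. The mean pricing error is $\frac12\zeta\sigma^2E\int_0^\tau h_uF_u^2\Gamma_u\,du$, where $\Gamma$ is the Black-Scholes gamma and $F_u^2\Gamma_u\le C(\tau-u)^{-1/2}$. All implied volatilities are $\sigma+O(\zeta)$, uniformly. Dominated convergence and division by vega give the known bridge formula (compare Fukasawa (2026b)):

$$\sigma_1(k,\tau)=\frac{\sigma}{2\tau}\int_0^\tau E[h_u\mid W_\tau-W_0=z\sqrt\tau]\,du,\qquad z=\frac{k+\sigma^2\tau/2}{\sigma\sqrt\tau}.$$

Let $\mathrm H_m$ be the orthonormal Hermite polynomials. Put $\omega_m(u)=\mathrm H_m((W_0-W_{-u})/\sqrt u)$ and $b_m(u)=E[h_0\,\omega_m(u)]$. By stationarity and Mehler's formula,

$$\sqrt\tau\,s_1(\tau)=\frac12\sum_{m\ge1}\sqrt m\;\mathrm H_{m-1}(0)\int_0^1x^{m/2}b_m(\tau x)\,dx .$$

Termwise differentiation is valid because $\mathrm H_m=O(m^{-1/4})$ locally uniformly and $\sum_mb_m(u)^2\le\operatorname{Var}(h_0)$.

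Take norms in $L^2(d\tau/\tau)$. By Minkowski's inequality, the $m$th integral has norm at most $2\|b_m\|/(m+2)$. The kernel $E[\omega_m(u)\omega_m(u')]=e^{-m|\ln(u/u')|/2}$ has integral $4/m$ against $du'/u'$. By Schur's test, $\|b_m\|^2\le(4/m)E[h_{(m)}^2]$, where $h_{(m)}$ is the projection of $h_0$ on the $m$th Wiener chaos.

Now $\mathrm H_{2i}(0)^2=\binom{2i}{i}4^{-i}$, and the odd polynomials vanish at zero. The triangle and Cauchy-Schwarz inequalities bound $\int s_1^2\,d\tau$ by $\operatorname{Var}(h_0)$ times

$$\sum_{i\ge0}\binom{2i}{i}\frac{4^{1-i}}{(2i+3)^2}=4\int_0^1\frac{x^2\ln(1/x)}{\sqrt{1-x^2}}\,dx=\pi\big(\ln2-\tfrac12\big).$$

For sharpness, take $h_0=\sum_{m\le m_0}c_mN^{-1/2}\int_{e^{-N}}^1\omega_m(u)\,du/u$. As $N\to\infty$, we have $E[h_{(m)}^2]\to4c_m^2/m$. Each $b_m$ is asymptotically, in norm, equal to $(4c_m/m)N^{-1/2}1_{[e^{-N},1]}$. With suitable $c_m$, every inequality above becomes an asymptotic equality for the first $m_0$ terms. Let $m_0\to\infty$. Since $h_0\mapsto s_1$ is continuous in $L^2$, we may truncate and recenter $h_0$ to make it bounded. ∎

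**Proof of Proposition 3.** Let $c_j=2^{-j-1}$ and $n_j=2^{2^{j^2}}$. Define the local variance by

$$\frac1{v(x)}=1+\sum_{j\ge1}c_j\cos(n_jx).$$

Let $X$ be the diffusion with generator $\frac v2(\partial^2-\partial)$, started at any point $x$. Fix $j$ and write $n=n_j$.

The function $\cos(ny)/v(y)-c_j/2$ has only frequencies of at least $n/2$, and its Fourier coefficients have a bounded absolute sum. Solving term by term gives a $C^2$ function $\varphi$ with $|\varphi|\le C/n^2$ and

$$\tfrac12v(y)\big(\varphi''(y)-\varphi'(y)\big)=\cos(ny)-\tfrac12c_jv(y).$$

By Itô's formula and $v\ge2/3$,

$$\frac1\tau\int_\tau^{2\tau}E\cos(nX_u)\,du\ge\frac{c_j}3-\frac C{n^2\tau}.$$

Let $I$ be the interval of radius $n^{-1/4}$ around $x$. Expected local times are bounded, so $\int_0^1Q(X_u\in I)\,du\le Cn^{-1/4}$.

Consider a normal law with mean $x-w/2$ and variance $w$. If $w\ge1/n$, it gives $\cos(n\,\cdot)$ a mean of at most $e^{-n/2}$. If $w<1/n$, it gives $I$ a mass of at least $1-Cn^{-1/2}$. Hence

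$$D_{TV}(0,u)\ge\tfrac12E\cos(nX_u)-Q(X_u\in I)-Cn^{-1/2}.$$

For large $j$, the average of $D_{TV}$ over $[\tau,2\tau]$ is therefore at least $c_j/12$ whenever $n^{-1/8}\le\tau\le1/2$. This range contains about $2^{j^2}/8$ octaves. For $p\ge1$, Jensen's inequality bounds $\int_0^1D_{TV}^p\,d\tau/\tau$ below by a multiple of $2^{j^2}c_j^p$, which is unbounded in $j$. Smaller $p$ follow because $D_{TV}\le1$. ∎

## References

Aït-Sahalia, Y., and A. W. Lo, 1998, Nonparametric estimation of state-price densities implicit in financial asset prices, *Journal of Finance* 53, 499–547.

Alòs, E., J. A. León, and J. Vives, 2007, On the short-time behavior of the implied volatility for jump-diffusion models with stochastic volatility, *Finance and Stochastics* 11, 571–589.

Bang, D., J. González Cázares, and A. Mijatović, 2021, A Gaussian approximation theorem for Lévy processes, arXiv:2104.13855.

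Bayer, C., F. Harang, and P. Pigato, 2021, Log-modulated rough stochastic volatility models, *SIAM Journal on Financial Mathematics* 12, 1257–1284.

Breeden, D., and R. Litzenberger, 1978, Prices of state-contingent claims implicit in option prices, *Journal of Business* 51, 621–651.

Buckley, S., 1993, Summation conditions on weights, *Michigan Mathematical Journal* 40, 153–170.

Fefferman, R., C. Kenig, and J. Pipher, 1991, The theory of weights and the Dirichlet problem for elliptic equations, *Annals of Mathematics* 134, 65–124.

Friedman, N., M. Katz, and L. Koopmans, 1966, Convergence rates for the central limit theorem, *Proceedings of the National Academy of Sciences* 56, 1062–1065.

Fukasawa, M., 2012, The normalizing transformation of the implied volatility smile, *Mathematical Finance* 22, 753–762.

Fukasawa, M., 2021, Volatility has to be rough, *Quantitative Finance* 21, 1–8.

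Fukasawa, M., 2026a, Power-law implied volatility skew at fixed expiries, arXiv:2002.09215 (revised version).

Fukasawa, M., 2026b, Yet another asymptotic formula for implied volatility, arXiv:2609.13961.

Gerhold, S., M. Kleinert, P. Porkert, and M. Shkolnikov, 2015, Small time central limit theorems for semimartingales with applications, *Stochastics* 87, 723–746.

Heyde, C., and B. Brown, 1970, On the departure from normality of a certain class of martingales, *Annals of Mathematical Statistics* 41, 2161–2165.

Jacod, J., and P. Protter, 2012, *Discretization of Processes* (Springer, Berlin).

Kallenberg, O., 2002, *Foundations of Modern Probability*, Second Edition (Springer, New York).

Kellerer, H., 1972, Markov-Komposition und eine Anwendung auf Martingale, *Mathematische Annalen* 198, 99–122.

Lee, R., 2005, Implied volatility: Statics, dynamics, and probabilistic interpretation, in *Recent Advances in Applied Probability* (Springer, New York).

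Mourrat, J.-C., 2013, On the rate of convergence in the martingale central limit theorem, *Bernoulli* 19, 633–645.

Pigato, P., 2019, Extreme at-the-money skew in a local volatility model, *Finance and Stochastics* 23, 827–859.
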